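# Reconstruction Theorems for the Embedding Space of Set Optimization in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuroiwa's embedding space of compact convex sets is studied for a Banach space $Z$ with a closed, pointed, convex cone. Taken either as an ordered vector space or as a metric space, it determines $Z$ up to linear isomorphism. Among solid cones, its order isomorphism type is independent of the cone exactly when $Z$ is finite-dimensional.

## 1 Introduction

In set optimization the values of an objective map are compared as whole sets. Let $Z$ be a space ordered by a cone $L$, and let $F$ have compact convex values in $Z$. The problem is

$$\text{(SP)}\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S,$$

where $A$ is at least as good as $B$ when $A+L\supset B$. To obtain duality theorems, Kuroiwa [8] constructed an ordered normed space $\mathcal V=\mathcal V(Z,L)$ and a map $\varphi$ which turn (SP) into the vector problem

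$$\text{(EP)}\qquad \text{Minimize } \varphi(F(x))\quad\text{subject to } x\in S.$$

For $L=\{0\}$ the construction goes back to [6, 13], and a recent extension is in [3]. The Lagrange multipliers of [8] take their values in $Z$, that is, among the singletons. However, nothing in the ordered normed space $\mathcal V$ marks the singletons. We therefore ask how much of $Z$ and $L$ can be recovered from $\mathcal V$. We have not found this question in the literature.

Earlier results suggest that little can be recovered. Theorems of Banach–Stone type, see [9], give a homeomorphism between bases of the dual cones. For solid cones in separable infinite-dimensional spaces, all these bases are homeomorphic by Keller's theorem [7]. For $L=\{0\}$ the completion of $\mathcal V$ is the free Banach lattice $\mathrm{FBL}^{(\infty)}[Z]$, which is the same for all infinite-dimensional spaces with a monotone finite-dimensional decomposition [11, Theorem 10.24]. The reconstruction theorem [11, Theorem 10.18] concerns lattice isometries for other norms, under a smoothness hypothesis. Isometries between the hyperspaces of convex sets themselves are studied in [2], but a map between embedding spaces is not required to send sets to sets.

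Our aim is to show that $\mathcal V$, unlike its completion, determines the Banach space. No separability, reflexivity or smoothness is needed, and $L$ may be any closed, pointed, convex cone. We recover $Z$ as a quotient of $\mathcal V$, and the quotient map sends each set to a lexicographic minimum.

Section 2 describes $\mathcal V$ and a second norm on it. Section 3 proves a selection theorem and the reconstruction theorem, and Section 4 treats isometries. Section 5 shows that in a given finite dimension all solid cones give the same embedding space, while in each infinite-dimensional Banach space they give at least continuum many.

## 2 Embedding Space of Set Optimization

Throughout, $Z\ne\{0\}$ is a real Banach space with closed unit ball $U$, and $L\subset Z$ is a closed, pointed, convex cone. We assume that $L$ is solid, that is, has interior points, only where this is stated. The dual cone

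$$L^+=\{u\in Z^*\mid \langle u,z\rangle\ge0\text{ for all }z\in L\}$$

separates the points of $Z$. Let $C(Z)$ be the family of nonempty compact convex subsets of $Z$, and write $A\le_L^l B$ if $A+L\supset B$.

**Definition 2.1** ([8]) The space $\mathcal V(Z,L)$ consists of the classes $[A,B]$ of pairs in $C(Z)^2$, where $[A,B]=[C,D]$ means $A+D+L=B+C+L$. Sums and nonnegative multiples are taken componentwise, and $-[A,B]=[B,A]$. The order and the norm are given by

$$[A,B]\ge0\iff B\le_L^lA,$$

$$\|[A,B]\|=\inf\{\lambda\ge0\mid A+\lambda U\le_L^lB,\ B+\lambda U\le_L^lA\}.$$

We put $\varphi(A)=[A,\{0\}]$ and $jz=\varphi(\{z\})$.

Let $p_A(u)=\min_{a\in A}\langle u,a\rangle$. Since $A+L$ is closed and convex, separation shows that $A\le_L^lB$ if and only if $p_A\le p_B$ on $L^+$. We may therefore identify $[A,B]$ with the function $p_A-p_B$ on $L^+$. The order is then pointwise, and separation also gives

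$$\|f\|=\sup\{|f(u)|\mid u\in L^+,\ \|u\|\le1\}.$$

Each $f\in\mathcal V$ is positively homogeneous, Lipschitz, and weak\* continuous on bounded sets. The map $j$ is linear and injective. Moreover,

$$[A,B]\wedge0=[\operatorname{conv}(A\cup B),B],\tag{1}$$

so $\mathcal V$ is a vector lattice under the pointwise operations. An *order isomorphism* will mean a linear bijection which is positive together with its inverse. For standard facts on vector lattices see [14].

We also use a norm of the type introduced by Bartels and Pallaschke [1]:

$$\|f\|_\Delta=\inf\{|A|+|B|\mid f=[A,B]\},\qquad |A|=\max_{a\in A}\|a\|.$$

Clearly $\|f\|\le\|f\|_\Delta$ and $\|jz\|_\Delta\le\|z\|$. The next lemma, whose arguments are standard, shows that the ordered vector space $\mathcal V$ determines this norm up to equivalence.

**Lemma 2.1**

(i) $(\mathcal V,\|\cdot\|_\Delta)$ is complete.

(ii) Every positive linear map $\Phi:\mathcal V(Z_1,L_1)\to\mathcal V(Z_2,L_2)$ is bounded for the norms $\|\cdot\|_\Delta$.

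*Proof.* (i) If $\sum\|f_k\|_\Delta<\infty$, write $f_k=[A_k,B_k]$ with $\sum(|A_k|+|B_k|)<\infty$. The sets $A=\sum A_k$ and $B=\sum B_k$ are convex. They are compact, being continuous images of $\prod A_k$ and $\prod B_k$. Finally,

$$\Big\|[A,B]-\sum_{k\le n}f_k\Big\|_\Delta\le\sum_{k>n}(|A_k|+|B_k|)\to0 .$$

(ii) Suppose that a positive functional $\ell$ on $\mathcal V(Z_1,L_1)$ is unbounded. Take $f_k=[A_k,B_k]$ with $|A_k|+|B_k|\to0$ and $\ell(f_k)\to\infty$. The closed convex hull $C$ of $\bigcup_k(B_k-A_k)$ is compact, and $f_k\le-\varphi(C)$ for all $k$. Thus $\ell(f_k)\le-\ell(\varphi(C))$, a contradiction.

It follows that $f\mapsto(\Phi f)(u)$ is bounded for each $u\in L_2^+$. Hence $\Phi$ has closed graph, and it is bounded by (i). ∎

## 3 Selection Theorem and Reconstruction Theorem

A linear subspace $P\subset\mathcal V$ is an *ideal* if $|g|\le|f|$ and $f\in P$ imply $g\in P$. The quotient map onto $\mathcal V/P$ is then a lattice homomorphism. The ideal is *prime* if $\mathcal V/P$ is totally ordered. In this section, closedness in $\mathcal V$ refers to $\|\cdot\|_\Delta$. A *minimal closed prime ideal* is one that is minimal among the closed prime ideals.

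**Definition 3.1** A total order $\preceq$ on $Z$, compatible with the linear structure, is *selecting* if

(i) $z\succeq0$ for all $z\in L$;

(ii) every $A\in C(Z)$ has a least element, denoted by $s(A)$.

Let $(u_\alpha)$ be a well-ordered family in $Z^*$ which separates points. Its *lexicographic order* declares $z\succ0$ if the first nonzero number $\langle u_\alpha,z\rangle$ is positive. The second half of the following proof is a topological variant of the classical analysis of totally ordered vector spaces [5].

**Proposition 3.1** The selecting orders are exactly the lexicographic orders which satisfy (i). In particular, selecting orders exist.

*Proof.* Given a lexicographic order and $A\in C(Z)$, let $A_\alpha$ be the set of minimizers of $u_\alpha$ on $A\cap\bigcap_{\beta<\alpha}A_\beta$. These sets are nonempty, compact and decreasing. A point of their intersection is the least element of $A$. Any well-ordering of $L^+$ therefore gives a selecting order.

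Conversely, let $\preceq$ be selecting, so that compact convex sets also have greatest elements. Let $N\neq\{0\}$ be a closed subspace. We claim that $(N,\preceq)$ has an order unit. Otherwise there are $z_k\succ0$ in $N$ with $z_{k+1}\succ\lambda z_k$ for all $\lambda>0$. After scaling, $z_k\to0$. The compact convex set

$$\Big\{\sum t_kz_k\ \Big|\ t_k\ge0,\ \sum t_k\le1\Big\}$$

then has no greatest element, since $0\prec z_1$ and any positive weight $t_k$ can be moved to $z_{k+1}$. This proves the claim.

If $e$ is an order unit of $N$, then $u(z)=\inf\{t\mid z\preceq te\}$ is a monotone linear functional on $N$ with $u(e)=1$, and $u(z)>0$ implies $z\succ0$. It is bounded on each compact convex subset of $N$, hence on each null sequence, so it is continuous. Extend it to an element of $Z^*$.

Apply this construction recursively to $N_0=Z$ and $N_\alpha=\bigcap_{\beta<\alpha}\ker u_\beta$, until $N_\alpha=\{0\}$. The lexicographic order of the resulting family is $\preceq$. ∎

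**Lemma 3.1** For a selecting order, the formula $s[A,B]=s(A)-s(B)$ defines a linear lattice homomorphism $s:\mathcal V\to(Z,\preceq)$ such that

$$s\circ j=\mathrm{id}_Z,\qquad \|sf\|\le\|f\|_\Delta .$$

In particular, $\ker s$ is a closed prime ideal and $\mathcal V=j(Z)\oplus\ker s$.

*Proof.* Least elements satisfy $s(A+B)=s(A)+s(B)$ and $s(\lambda A)=\lambda s(A)$ for $\lambda\ge0$. Also, $s(A)$ is the least element of $A+L$. Hence $s$ is well defined and linear on $\mathcal V$. Since $s(\operatorname{conv}(A\cup B))=\min\{s(A),s(B)\}$, formula (1) gives $s(f\wedge0)=\min\{sf,0\}$. The remaining assertions follow from $s(A)\in A$. ∎

The main step is the converse: modulo a closed prime ideal, every compact convex set equals one of its points.

**Lemma 3.2** Let $P$ be a closed prime ideal and $A\in C(Z)$. Then there is $a\in A$ with $\varphi(A)-ja\in P$.

*Proof.* Given $\varepsilon>0$, choose $a_1,\dots,a_n\in A$ such that the sets $A_i=A\cap(a_i+\varepsilon U)$ cover $A$. Then

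$$\varphi(A)=\varphi(A_1)\wedge\dots\wedge\varphi(A_n).$$

As $\mathcal V/P$ is totally ordered, $\varphi(A)-\varphi(A_i)\in P$ for some $i$. Moreover,

$$\|\varphi(A_i)-ja_i\|_\Delta=\|\varphi(A_i-a_i)\|_\Delta\le\varepsilon .$$

Thus the $\|\cdot\|_\Delta$-distance from $\varphi(A)-ja$ to $P$ has infimum zero over $a\in A$. This distance is continuous in $a$, so the infimum is attained. Since $P$ is closed, the lemma follows. ∎

**Theorem 3.1** (Selection Theorem)

(i) Every closed prime ideal of $\mathcal V$ contains $\ker s$ for some selecting order.

(ii) The minimal closed prime ideals are exactly these kernels.

(iii) For every minimal closed prime ideal $P$, the Banach space $(\mathcal V,\|\cdot\|_\Delta)/P$ is linearly isometric to $Z$.

*Proof.* (i) Let $P$ be a closed prime ideal and $\pi:\mathcal V\to\mathcal V/P$ the quotient map. Fix a selecting order $\preceq_0$, and define

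$$z\succeq0\iff \pi jz>0,\ \text{ or }\ \pi jz=0\text{ and }z\succeq_00 .$$

This is a compatible total order, and the elements of $L$ are nonnegative for it.

Let $A\in C(Z)$. We have $\pi\varphi(A)\le\pi ja$ for all $a\in A$. The set $A'$ of points of $A$ where equality holds is nonempty by Lemma 3.2. It is compact and convex because $P$ is a closed subspace. The $\preceq_0$-least element of $A'$ is therefore the $\preceq$-least element $s(A)$ of $A$.

Hence $\preceq$ is selecting and $\pi\varphi(A)=\pi js(A)$. By linearity $\pi=\pi js$, and so $\ker s\subset P$.

(ii) By (i) and Lemma 3.1, a minimal $P$ equals some $\ker s$. Conversely, let $P\subset\ker s$ be a closed prime ideal. By (i), $\ker s'\subset P\subset\ker s$ for another selecting order. Both kernels are complements of $j(Z)$, so they coincide.

(iii) Let $P=\ker s$. Every element of $f+P$ has norm at least $\|sf\|$, and the element $jsf\in f+P$ has norm at most $\|sf\|$. ∎

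For the lattice generated by polytopes in finite dimensions, the lexicographic description of prime ideals is classical, see [12]. Lemma 3.2 extends it to all compact convex sets, and Lemma 2.1 allows us to recover the topology of $Z$.

From now on we write $\mathcal V_i=\mathcal V(Z_i,L_i)$, with maps $j_i:Z_i\to\mathcal V_i$.

**Theorem 3.2** (Reconstruction Theorem) Let $Z_1,Z_2$ be Banach spaces with closed, pointed, convex cones $L_1,L_2$, and let $\Phi:\mathcal V_1\to\mathcal V_2$ be a linear lattice homomorphism. Fix any selecting order on $Z_2$, with associated map $s_2$, and put

$$T=s_2\,\Phi\, j_1:Z_1\to Z_2 .$$

Then $T$ is a bounded linear operator, and the following hold:

(i) if $\Phi$ is surjective, then $T$ is surjective;

(ii) if $\Phi$ is an order isomorphism, then $T$ is an isomorphism of Banach spaces.

*Proof.* By Lemmas 2.1 and 3.1, $T$ is bounded and $P=\ker(s_2\Phi)$ is a closed prime ideal. Lemma 3.2 gives $\mathcal V_1=j_1(Z_1)+P$. Hence $T$ and $s_2\Phi$ have the same range, which proves (i).

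An order isomorphism is a lattice isomorphism, and by Lemma 2.1 it is a homeomorphism for $\|\cdot\|_\Delta$. So it preserves minimal closed prime ideals. By Theorem 3.1 (ii), $P=\Phi^{-1}(\ker s_2)$ equals $\ker s_1$ for a selecting order on $Z_1$. Thus $Tz=0$ implies $z=s_1j_1z=0$. Together with (i) and the open mapping theorem, this proves (ii). ∎

The vector $Tz$ can be regarded as a transfinite lexicographic derivative of the function $\Phi j_1z$, in the spirit of Nesterov [10].

**Corollary 3.1** The lattices $\mathcal V(Z_1,\{0\})$ and $\mathcal V(Z_2,\{0\})$ are order isomorphic if and only if the Banach spaces $Z_1$ and $Z_2$ are isomorphic.

*Proof.* An isomorphism $T$ induces the order isomorphism $[A,B]\mapsto[TA,TB]$. The converse is Theorem 3.2. ∎

**Remark 3.1** Completeness of $Z$ cannot be dropped. Let $c_{00}$ be the space of finitely supported sequences, $Z=\mathbb R\times c_{00}$ and $L=\{(t,x)\mid t\ge\|x\|_\infty\}$. This cone is closed, pointed and solid for each of the norms $|t|+\|x\|_1$ and $|t|+\|x\|_2$. By Baire's theorem, compact convex sets are finite-dimensional for both norms. The two ordered vector spaces $\mathcal V$ therefore coincide, although the two normed spaces are not isomorphic.

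## 4 Isometry Theorem

We now return to the norm $\|\cdot\|$ of Definition 2.1 and show that its metric alone is enough. For $u\in L^+$ put $\delta_u(f)=f(u)$. Testing on $j(U)$ gives $\|\delta_u\|=\|u\|$. The argument follows the usual extreme point proof of the Banach–Stone theorem.

**Lemma 4.1** The extreme points of the dual unit ball of $(\mathcal V,\|\cdot\|)$ are the functionals $\pm\delta_u$ with $u\in L^+$ and $\|u\|=1$.

*Proof.* The set $\{\pm\delta_u\mid u\in L^+,\ \|u\|\le1\}$ is weak\* compact and norming. By Milman's theorem it contains all extreme points, and these have norm one.

Conversely, let $\|u\|=1$ and $\delta_u=(\ell_1+\ell_2)/2$ with $\|\ell_i\|\le1$. Let $f(u)=0$, $\|f\|\le1$ and $\varepsilon>0$. Choose $g\ge0$ with $\|g\|\le1$ and $g(u)>1-\varepsilon$, and put $h=(g-|f|)\vee0$. Then $|h\pm f|\le g\vee|f|$, so $\|h\pm f\|\le1$. Since $h(u)>1-\varepsilon$ and $\|h\|\le 1$, we have $\ell_i(h)>1-2\varepsilon$, and hence $|\ell_i(f)|<2\varepsilon$.

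Thus $\ell_i$ vanishes on $\ker\delta_u$, so $\ell_i=c_i\delta_u$ with $|c_i|\le1$. As $c_1+c_2=2$, both coefficients equal $1$. ∎

**Theorem 4.1** (Isometry Theorem) Let $Z_1,Z_2$ be Banach spaces with closed, pointed, convex cones. If $(\mathcal V_1,\|\cdot\|)$ and $(\mathcal V_2,\|\cdot\|)$ are isometric as metric spaces, then $Z_1$ and $Z_2$ are isomorphic as Banach spaces.

*Proof.* There is nothing to prove if both spaces are one-dimensional, so by symmetry let $\dim Z_2\ge2$. By the Mazur–Ulam theorem there is a surjective linear isometry $\Phi:\mathcal V_1\to\mathcal V_2$. By Lemma 4.1, for each $u\in L_2^+\setminus\{0\}$,

$$\delta_u\circ\Phi=\sigma(u)\,\delta_{v(u)}\quad\text{with }\sigma(u)=\pm1,\ v(u)\in L_1^+\setminus\{0\}.$$

Given $u$, choose $g\ge0$ with $g(v(u))>0$. Near $u$ the continuous function $\Phi g$ does not vanish, and its sign is $\sigma$. Hence $\sigma$ is locally constant.

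The convex cone $L_2^+$ is not contained in a line, so $L_2^+\setminus\{0\}$ is connected and $\sigma$ is constant. The bijection $\sigma\Phi$ therefore preserves the lattice operations, and Theorem 3.2 applies. ∎

Next we record what happens after completion. Suppose that $L$ is solid, fix $e\in\operatorname{int}L$, and let

$$\Omega=\{u\in L^+\mid\langle u,e\rangle=1\}.$$

This set is weak\* compact and convex. We write $\mathscr C(\Omega)$ for its space of continuous functions.

**Proposition 4.1** Let all cones be solid.

(i) The completion of $(\mathcal V,\|\cdot\|)$ is order isomorphic to $\mathscr C(\Omega)$. If $Z$ is separable and infinite-dimensional, it is order isomorphic to $\mathscr C([0,1]^{\mathbb N})$.

(ii) Every order isomorphism $\Phi:\mathcal V_1\to\mathcal V_2$ has the form $\Phi f=\omega\cdot(f\circ\tau)$ on $\Omega_2$, where $\omega>0$ and $\tau:\Omega_2\to\Omega_1$ is a homeomorphism.

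*Proof.* The norm $\|\cdot\|$ is equivalent to the supremum norm on $\Omega$. The lattice $\mathcal V$ contains the constants and separates points, so it is dense in $\mathscr C(\Omega)$. By Keller's theorem [7], every infinite-dimensional metrizable compact convex set in a locally convex space is homeomorphic to $[0,1]^{\mathbb N}$. This proves (i).

In (ii), the positive maps $\Phi$ and $\Phi^{-1}$ are bounded for the supremum norms. So $\Phi$ extends to a lattice isomorphism $\mathscr C(\Omega_1)\to\mathscr C(\Omega_2)$, and every such isomorphism has the stated form [14]. ∎

For example, take $Z=\mathbb R\times\ell_p$ and $L=\{(t,x)\mid t\ge\|x\|_p\}$ for $1\le p<\infty$. No two of the resulting spaces $\mathcal V$ are order isomorphic or isometric, but all their completions are order isomorphic.

## 5 Ordering Cone Theorems

In this section all cones are solid, as well as closed, pointed and convex.

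A function is *d.c.* if it is a difference of two finite convex functions, and a map is d.c. if its coordinates are. We use two theorems of Hartman [4]:

- a locally d.c. function on $\mathbb R^n$ is d.c.;
- a composition of locally d.c. maps between open subsets of Euclidean spaces is locally d.c.

Since $C^2$ functions are locally d.c., products of locally d.c. functions are locally d.c. So are quotients whose denominators do not vanish.

**Theorem 5.1** If $\dim Z_1=\dim Z_2<\infty$, then for any norms and any solid cones there is an isometric order isomorphism of $\mathcal V_1$ onto $\mathcal V_2$.

*Proof.* Let the dimension be $n+1$. The case $n=0$ is trivial, so let $n\ge1$. Choose coordinates in which $L_i^+$ is generated by $\{1\}\times Q_i$, where $Q_i\subset\mathbb R^n$ is a convex body with $0$ in its interior. Identify $f\in\mathcal V_i$ with $f(1,\cdot)$ on $Q_i$.

Each $p_A(1,\cdot)$ is a finite concave function on $\mathbb R^n$. Conversely, the supporting affine functions of a finite concave function at the points of $Q_i$ form a bounded subset of $Z_i$. Its closed convex hull $A$ represents the function on $Q_i$. Thus $\varphi(C(Z_i))$ consists of the restrictions to $Q_i$ of finite concave functions, and $\mathcal V_i$ consists of the restrictions of d.c. functions.

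For $v\ne0$ let $\rho_i(v)=|v|/g_i(v)$, where $g_i$ is the gauge of $Q_i$ and $|\cdot|$ is the Euclidean norm. Choose $r>0$ with $\rho_1,\rho_2\ge2r$. Put $\tau(0)=0$ and

$$\tau(v)=v+\max\{|v|-r,0\}\,\frac{\rho_1(v)-\rho_2(v)}{\rho_2(v)-r}\,\frac v{|v|}.$$

On each ray, $\tau$ fixes the radii $t\le r$ and sends $t\ge r$ to $r+(t-r)(\rho_1-r)/(\rho_2-r)$. Hence $\tau$ is a bijection of $\mathbb R^n$ with $\tau(Q_2)=Q_1$, and its inverse is obtained by exchanging the indices.

Both maps are the identity near $0$ and are locally d.c. elsewhere, so both are d.c. It follows that

$$(\Phi f)(v)=\frac{\|(1,v)\|_{Z_2^*}}{\|(1,\tau(v))\|_{Z_1^*}}\,f(\tau(v))$$

defines an order isomorphism. It is isometric because $\|f\|=\max_{v\in Q_i}|f(v)|/\|(1,v)\|_{Z_i^*}$ for $f\in\mathcal V_i$. ∎

Since $jz\ge0$ exactly when $z\in L$, no order isomorphism maps $j_1(Z_1)$ onto $j_2(Z_2)$ unless the cones are linearly equivalent. Theorem 5.1 therefore shows that the subspace of singletons cannot be recovered from $\mathcal V$. It also has a direct consequence for (SP).

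**Corollary 5.1** Let $\dim Z=d<\infty$, let $L$ be solid, and let $R>0$. There is a map $\Psi:\{A\in C(Z)\mid A\subset RU\}\to C(\mathbb R^d)$ such that, with $K=\mathbb R^d_+$,

(i) $A\le_L^lB$ if and only if $\Psi(A)\le^l_K\Psi(B)$;

(ii) $\Psi((1-\lambda)A+\lambda B)+K=(1-\lambda)\Psi(A)+\lambda\Psi(B)+K$ for $0\le\lambda\le1$.

Hence, if all values of $F$ lie in $RU$, replacing $(F,L)$ by $(\Psi\circ F,\mathbb R^d_+)$ preserves the minimal solutions of (SP) and the convexity inequalities between its values.

*Proof.* The case $d=1$ is trivial. Otherwise use the preceding proof with $L_1=L$ and $L_2=K$. Write the coordinates of $\tau$ as $\tau_k=\alpha_k-\beta_k$ with $\alpha_k,\beta_k$ convex. Let $c$ bound the absolute values of the coordinates on $RU$, and put $\kappa=c\sum_k(\alpha_k+\beta_k)$.

For $a\in RU$ the function $a_0+\sum_k a_k\tau_k-\kappa$ is concave. Taking the minimum over $a\in A$, we see that $p_A(1,\tau(\cdot))-\kappa$ is finite and concave. Let $\Psi(A)$ represent this function on $Q_2$. Then (i) and (ii) follow from the corresponding properties of $p_A$. ∎

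In infinite dimensions the cone does leave a trace, which we detect with the following invariant.

**Definition 5.1** A point $u\in\Omega$ is *sharp* if there is $g\in\mathcal V$, with $g\ge0$ and $g(u)=0$, such that every $f\in\mathcal V$ with $f(u)=0$ satisfies $|f|\le c_fg$ for some constant $c_f$. Let $\Sigma(L)$ be the set of sharp points, with the weak\* topology.

By Proposition 4.1 (ii), order isomorphic embedding spaces have homeomorphic sets of sharp points.

**Theorem 5.2** Let $Z$ be an infinite-dimensional Banach space, and let $M$ be a nonempty compact subset of the Euclidean unit sphere of $\mathbb R^n$. Then there is a solid cone $L\subset Z$ such that $\Sigma(L)$ is homeomorphic to $M$. In particular, the spaces $\mathcal V(Z,L)$ with $L$ solid have at least continuum many order isomorphism types.

*Proof.* Write $Z=\mathbb R\times\mathbb R^n\times Z_0$, where $Z_0$ is a closed subspace. Choose a biorthogonal sequence $(z_k,z_k^*)$ in $Z_0\times Z_0^*$ with $\|z_k^*\|=1$. The operator $J:\ell_2\to Z_0^*$ given by $Jh=\sum2^{-k}h_kz_k^*$ is bounded and injective. The set

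$$W=\{w_0+Jh\mid w_0\in Z_0^*,\ \|w_0\|\le1,\ \|h\|_2\le1\}$$

is convex and weak\* compact. For $x\in\mathbb R^n$ with $|x|\le1$, put

$$\rho(x)=\min_{m\in M}(1-\langle x,m\rangle).$$

This function is continuous, concave and nonnegative. It vanishes exactly on $M$, and $\rho(x)\le|x-m|$ for all $m\in M$. Define

$$\Omega=\{(1,x,w)\mid |x|\le1,\ w\in\rho(x)W\},\qquad L=\{z\mid\langle u,z\rangle\ge0\text{ for all }u\in\Omega\}.$$

The set $\Omega$ is convex and weak\* compact, and it has norm interior points in its hyperplane. Hence $L$ is closed and pointed, and $e=(1,0,0)$ lies in its interior. By the bipolar theorem, $\Omega$ is the base of $L^+$ determined by $e$. We show that $\Sigma(L)=\{(1,m,0)\mid m\in M\}$.

First let $u=(1,m,0)$ with $m\in M$. The function $g(1,x,w)=|x-m|$ belongs to $\mathcal V$, because $g=-p_A$ for

$$A=\{(-\langle m,y\rangle,y,0)\mid |y|\le1\}.$$

Since $\rho(x)\le|x-m|$ and $W$ is bounded, $\|v-u\|$ is at most a constant times $g(v)$ for $v\in\Omega$. Every element of $\mathcal V$ is Lipschitz, so $u$ is sharp.

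Any other point of $\Omega$ has the form $u=(1,x,r(w_0+Jh))$, where $r=\rho(x)>0$, $\|w_0\|\le1$ and $\|h\|_2\le1$. Suppose that $u$ is sharp, with $g=[A,B]$. Then $g(v)\le q(v-u)$ for the continuous seminorm

$$q(\xi)=2\max_{a\in A\cup B}|\langle\xi,a\rangle|,\qquad \xi\in Z^*.$$

For $z\in Z$, apply sharpness to $j(z-\langle u,z\rangle e)$. This gives

$$|\langle v-u,z\rangle|\le c_z\,q(v-u)\quad\text{for all }v\in\Omega.\tag{2}$$

If $h'\in\ell_2$ is a unit vector orthogonal to $h$, the points

$$v_t=\big(1,x,r(w_0+J(h\cos t+h'\sin t))\big)$$

lie in $\Omega$. Insert them in (2), divide by $t$, and let $t\downarrow0$. We obtain $|\langle\xi,z\rangle|\le c_zq(\xi)$ for all $\xi$ in the infinite-dimensional subspace

$$E=\{(0,0,Jh')\mid h'\perp h\}.$$

By the uniform boundedness principle, there is $c>0$ with $\|\xi\|\le c\,q(\xi)$ on $E$. On the other hand, for each $\varepsilon>0$ some nonzero $\xi\in E$ vanishes on a finite $\varepsilon$-net of $A\cup B$, and then $q(\xi)\le2\varepsilon\|\xi\|$. This is a contradiction when $2c\varepsilon<1$. So $u$ is not sharp.

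Finally, the sphere of $\mathbb R^3$ contains continuum many pairwise non-homeomorphic compact sets. For an infinite set $I\subset\{3,4,\dots\}$, take disjoint stars with $k$ arms, one for each $k\in I$, which shrink to a point outside them, and add that point. The components of this compact set determine $I$. ∎

Theorems 5.1 and 5.2 give the following dichotomy. We do not obtain a complete classification of the cones in infinite dimensions.

**Corollary 5.2** For a Banach space $Z$, the order isomorphism type of $\mathcal V(Z,L)$ is the same for all solid, closed, pointed, convex cones $L$ if and only if $\dim Z<\infty$.

## References

[1] S. G. Bartels and D. Pallaschke, Some remarks on the space of differences of sublinear functions, *Appl. Math. (Warsaw)* 22 (1994), 419–426.

[2] L. Cheng, W. He, C. Liu and Z. Zheng, Surjective Hausdorff isometries of hyperspaces of bounded closed convex sets, arXiv:2609.18252.

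[3] M. Durea and E.-C. Stamate, Dually cone-boundedness of a set and applications, arXiv:2601.07517.

[4] P. Hartman, On functions representable as a difference of convex functions, *Pacific J. Math.* 9 (1959), 707–713.

[5] M. Hausner and J. G. Wendel, Ordered vector spaces, *Proc. Amer. Math. Soc.* 3 (1952), 977–982.

[6] L. Hörmander, Sur la fonction d'appui des ensembles convexes dans un espace localement convexe, *Ark. Mat.* 3 (1955), 181–186.

[7] O.-H. Keller, Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum, *Math. Ann.* 105 (1931), 748–758.

[8] D. Kuroiwa, Some duality theorems of set-valued optimization, *RIMS Kôkyûroku* 1079 (1999), 15–19.

[9] D. H. Leung and L. Li, Order isomorphisms on function spaces, arXiv:1310.7351.

[10] Yu. Nesterov, Lexicographic differentiation of nonsmooth functions, *Math. Program.* 104 (2005), 669–700.

[11] T. Oikhberg, M. A. Taylor, P. Tradacete and V. G. Troitsky, Free Banach lattices, arXiv:2210.00614.

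[12] G. Panti, Prime ideals in free ℓ-groups and free vector lattices, *J. Algebra* 219 (1999), 173–200.

[13] H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.* 3 (1952), 165–169.

[14] H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, 1974.
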